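# When Can Honest Warnings Remove the AI Delegation Trap?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Huang and Vishnoi, a learner who adapts her reliance on an AI to observed performance can become trapped at low skill. We ask whether an AI of uneven quality can remove this trap merely by attaching calibrated warnings to tasks. We answer exactly, for every distribution of AI errors. There is one criterion for fixed warning schemes and a weaker one for schemes that vary in time. A periodic schedule that never observes the learner guarantees as much as any scheme that monitors her continuously. Suppose, for example, that the AI is either right or wrong on each task and that learning and forgetting have equal rates. Then full disclosure of its errors keeps every learner from mastery. A fixed partial disclosure can bring every learner to mastery exactly when the error rate exceeds 1/3, and a periodic one exactly when it exceeds 4/27. We also find the best guarantees below these thresholds, and sharp asymptotics for the number of labels and the recovery time near the first.

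## 1 Introduction

AI assistance can raise performance on a task while lowering the user's ability to do it alone [2]. Huang and Vishnoi [10] explain this with a dynamical system in which skill grows with practice, decays without it, and feeds back into the decision to delegate. Their system has two attractors, mastery and permanent reliance.

Real AI systems are also jagged, doing well on some tasks and failing on others [5]. In [10], jaggedness enters only through the AI's mean loss, because the learner cannot tell tasks apart. But an AI that can anticipate its failures can warn her. A warning induces practice, and the skill she gains carries over to all other tasks. We therefore ask: *Can truthful warnings alone bring every learner to mastery, and if so, what should they reveal?*

**Related work.** The interventions in [10], such as penalties and cautious trust updates, move the boundary between the two basins. We ask when information can remove the low-skill basin altogether. Davies [4] lets a teacher redesign tasks so that a myopic student keeps working, and Singh, Ghosh and Dai [15] let a firm choose its workers' engagement. Here tasks, grades and access to the AI are all unchanged. Gans [6] studies the value of knowing where a jagged AI is reliable. Once skill depends on use, we find that knowing this exactly can be worse than knowing it in part.

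The choice of warnings is an information design problem [11], with the usual majorization constraint [12]. Our fixed schemes start a threshold cascade [7], as in divide-and-conquer contracting [14]. Their criterion is an analogue of the sequential obedience condition of Morris, Oyama and Takahashi [13] for static games. Our periodic schemes beat that criterion by using the persistence of skill over time. Rules that fail separately then succeed in alternation, as in Parrondo's paradox [9].

**Our contributions.**

- *Long-run skill under fixed warnings.* Skill converges from every initial state, and the worst limit has an explicit formula (Theorem 3.1).
- *The best fixed scheme.* We determine the optimal guarantees for skill and for task loss, and when the trap can be removed (Theorem 3.2).
- *A calendar replaces monitoring.* We determine the optimal skill guarantee over all adaptive schemes and show that periodic schemes achieve the same value (Theorem 3.3).
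- *The cost near the threshold.* For a right-or-wrong AI at distance $\delta$ above the threshold, fixed schemes need about $C/(2\delta)$ labels. Recovery takes $e^{(C+o(1))/\delta}$ times as long as the preceding reliance. The constant $C$ is explicit and sharp (Theorem 3.5).
- *Extensions.* Under a slightly stronger assumption, the same criteria govern all no-regret learners (Theorem 4.1).

## 2 Model

**Skill and AI loss.** As in [10], the learner has skill $\theta$, default skill $\theta_d\in[0,1)$, decay rate $\Delta>0$ and delegation rate $\kappa>0$. Her own loss is $x=(1-\theta)^2$. On each task the AI has a random skill $s\in[0,1]$ and loss $L=(1-s)^2$, which is known when the task is labelled. If the AI knows its loss only imperfectly, $L$ stands for its conditional expected loss.

Write $L=Q(U)$, with $Q$ nonincreasing and $U$ uniform on $[0,1]$. The *worst $q$ tasks* are those with $U\le q$. Their total loss is the concave function
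$$H(q)=\int_0^q Q .$$

**Warnings.** There is a finite set $\mathcal Y$ of labels. Each label $y$ has a permanent *meaning* $m_y\in[0,1]$, and two labels may share a meaning. A *report* is a randomized assignment of labels to tasks such that $\mathbb E[L\mid y]=m_y$ for every label of frequency $w_y>0$. In any report, every set $S$ of labels satisfies
$$\sum_{y\in S}w_ym_y\le H\Big(\sum_{y\in S}w_y\Big).\tag{1}$$

A *scheme* chooses a report at each time, so its warnings are calibrated at every instant. We consider three classes.

- A *fixed* scheme always uses the same report.
- A *periodic* scheme cycles through finitely many reports without observing the learner.
- An *adaptive* scheme may use her entire state and history. We require only that the resulting frequencies $w_y(t)$ be measurable.

**Dynamics.** The learner keeps one delegation level $p_y$ per label and applies the update of [10] to it on tasks carrying that label. Her practice rate is $q=\sum_y w_y(1-p_y)$. The mean dynamics are
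$$\dot\theta=\theta(1-\theta)\big(q(1-\theta)-\Delta(1-q)(\theta-\theta_d)\big),\qquad \dot p_y=\kappa w_y\,p_y(1-p_y)(x-m_y).\tag{2}$$
Initial states lie in the invariant set $(\theta_d,1)\times(0,1)^{\mathcal Y}$. With one label, (2) is the jagged-AI system of [10]. The instantaneous task loss is $\ell=\sum_y w_y\big((1-p_y)x+p_ym_y\big)$.

**The nullcline.** At a constant practice rate $q$, skill and own loss settle at
$$\Theta(q)=\theta_d+\frac{(1-\theta_d)\,q}{q+\Delta(1-q)},\qquad \Lambda(q)=(1-\Theta(q))^2 .$$
The function $\Theta$ increases strictly from $\theta_d$ to $1$, and $\Lambda$ decreases strictly to $0$.

**Objective.** The *guaranteed skill* of a scheme is the infimum, over initial states, of $\liminf_{T\to\infty}\frac1T\int_0^T\theta\,dt$. A scheme is *trap-free* if $\theta(t)\to1$ from every initial state.

## 3 Theoretical results

We first analyze a given fixed scheme. Order its labels of positive frequency so that $m_1\ge\dots\ge m_k$. Put $W_i=w_1+\dots+w_i$ and $W_0=0$.

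**Theorem 3.1 (Long-run skill under a fixed scheme).** *Let $j\in\{0,\dots,k-1\}$ be the least index with $m_{j+1}<\Lambda(W_j)$, and let $j=k$ if there is none. From every initial state, $\theta(t)$ converges to a limit that is at least $\Theta(W_j)$. Equality holds on a nonempty open set of initial states. In particular, the scheme is trap-free if and only if $m_i\ge\Lambda(W_{i-1})$ for all $i$.*

Thus the skill gained by heeding the stronger warnings must make the next warning worth heeding. When $L$ takes finitely many values, full disclosure is trap-free exactly when $Q\ge\Lambda$ almost everywhere.

For any warning to start this process, the AI must sometimes be no better than an unpractised learner:
$$q_0:=\Pr[s\le\theta_d]>0.\tag{A}$$
If (A) fails, every scheme has guaranteed skill $\theta_d$ (Section 5). We assume (A) from now on, and use the convention $\inf\emptyset=1$.

**Theorem 3.2 (The best fixed scheme).** *A trap-free fixed scheme exists if and only if*
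$$H(q)>\int_0^q\Lambda\qquad\text{for all }q\in(0,1].\tag{F}$$
*In general, let $q_F=\inf\{q\in(0,1]:H(q)\le\int_0^q\Lambda\}$. Over fixed schemes, the supremum of the guaranteed skill is $\Theta(q_F)$, and the infimum of the worst-case limiting task loss is*
$$\min_{0\le q\le q_F}\big\{q\Lambda(q)+H(1)-H(q)\big\}.$$

The optimal schemes pool some of the AI's failures with tasks it handles well. This makes the warnings milder but more frequent. Varying the report over time does better still.

**Theorem 3.3 (A calendar is as good as monitoring).** *A trap-free periodic scheme exists if and only if a trap-free adaptive scheme exists, and this holds if and only if*
$$H(q)>q\,\Lambda(q)\qquad\text{for all }q\in(0,1].\tag{P}$$
*In that case the periodic scheme can be chosen so that $\int_0^\infty\ell\,dt<\infty$ from every initial state. In general, let $q_P=\inf\{q\in(0,1]:H(q)\le q\Lambda(q)\}$. Over either class, the supremum of the guaranteed skill is $\Theta(q_P)$.*

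The schemes we construct depend neither on $\kappa$ nor on the initial state. The three criteria compare $L$ with the same random variable $\Lambda(U)$, which is determined by the nullcline. Full disclosure needs first-order dominance. Fixed schemes need a strict form of increasing convex dominance. Periodic schemes need dominance only by the Hardy–Littlewood maximal function $H(q)/q$.

A *right-or-wrong AI* has $L\in\{0,1\}$, with error rate $r=\Pr[L=1]\in(0,1)$. Substituting $H(q)=\min(q,r)$ gives the following.

**Corollary 3.4 (Critical error rates).** *Let $\theta_d=0$. A right-or-wrong AI admits a trap-free fixed scheme exactly when $r>r_F:=\int_0^1\Lambda$. It admits a trap-free periodic scheme exactly when $r>\max_q q\Lambda(q)$. For $\Delta=1$, where $\Theta(q)=q$, the values are:*

| Warnings | Trap removable when | Optimal guaranteed skill otherwise |
|---|---|---|
| None | never | $0$ |
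| Full disclosure | never | $r$ |
| Fixed | $r>1/3$ | $1-(1-3r)^{1/3}$ |
| Periodic or adaptive | $r>4/27$ | least root of $q(1-q)^2=r$ |

For $4/27<r\le1/3$, no report in the cycle removes the trap by itself. Neither does any random mixture of these reports, since a mixture is a fixed scheme. As the AI improves to $r=4/27$, the optimal guarantee drops discontinuously from $1$ to $1/3$.

### 3.1 Analyzing the cost of removing the trap

Take $\theta_d=0$ and a right-or-wrong AI with $r=r_F+\delta$. Consider a learner with initial skill $\theta_0$ and
$$\operatorname{logit}p_i(0)=\kappa w_i(1-m_i)\tau .$$
These are the habits formed from $p_i=1/2$ during $\tau$ units of time at skill $0$. Her *recovery time* $T(\tau)$ is the first time at which all $p_i\le1/2$.

**Theorem 3.5 (Labels and recovery time).** *For every trap-free fixed scheme, the limit $\rho=\lim_{\tau\to\infty}(\tau+T(\tau))/\tau\in(1,\infty]$ exists and is independent of $\kappa$ and $\theta_0$. Let $k(\delta)$ be the least number of labels in such a scheme, and let $\rho(\delta)$ be the infimum of $\rho$ over such schemes. As $\delta\downarrow0$,*
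$$k(\delta)\sim\frac{C}{2\delta},\qquad \log\rho(\delta)\sim\frac{C}{\delta},\qquad\text{where } C=\Big(\int_0^1\sqrt{|\Lambda'|}\Big)^2 .$$

For $\Delta=1$ we have $C=8/9$. Just above the threshold, reliance is reversible, but reversing it takes exponentially long.

### 3.2 Overview of the proofs

**To Theorems 3.1 and 3.2.** The learner stops delegating on one label at a time. This succeeds when the staircase of meanings lies above $\Lambda$. Majorization determines which staircases are calibrated.

**To Theorem 3.3.** We divide the period into short phases with their own labels. Practice in one phase leaves enough skill to beat the warning in the next, so a front of practice advances around the cycle. Each phase may spend almost all of the AI's errors on one warning, whereas a fixed scheme must divide them among all its warnings. This is why $q\Lambda(q)$ replaces $\int_0^q\Lambda$. A second lap converts the remaining labels.

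**To Theorem 3.5.** In logarithmic time, the learner's average past loss descends at a speed equal to the gap between the staircase and $\Lambda$. That gap has area $\delta$, and Cauchy–Schwarz identifies its best shape.

## 4 Model extensions and robustness

**Arbitrary delegation rules.** Keep the skill equation, but let the $p_y(t)\in[0,1]$ be arbitrary measurable functions. The learner's regret on label $y$, relative to doing those tasks herself at her realized skill, is
$$R_y(T)=\int_0^T w_yp_y(m_y-x)\,dt .$$
Under (2), $\frac{d}{dt}\log(1-p_y)=\kappa w_yp_y(m_y-x)$, so
$$R_y(T)\le-\kappa^{-1}\log(1-p_y(0)).\tag{3}$$
Even trapped learners therefore have bounded regret, because regret ignores the skill they could have had. This is the gap between external and policy regret [1]. Suitable warnings close it.

**Theorem 4.1 (Regret controls total loss).** *Suppose $\Pr[s<\theta_d]>0$. Condition (F) holds if and only if some fixed scheme has the following property: for every $\theta_0$ there is a constant $K$ such that, for all delegation paths and all $T$,*
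$$\int_0^T\ell\,dt\le K\big(1+\max_yR_y(T)_+\big).$$
*Condition (P) holds if and only if some periodic scheme has this property.*

**Labels that change meaning.** The thresholds depend on meanings being permanent. In the setting of Corollary 3.4, full disclosure drives delegation on the label "wrong" to zero while skill tends to a limit in $(0,1)$. The AI could then attach that label to every task. The learner would be below the separatrix of [10, Theorem 3.2] and would reach mastery, for any $r>0$. This is a bait-and-switch of the kind studied in [3].

## 5 Omitted details for ODE (2) from Section 2

Put $d=\min(1,\Delta)$, $B=\max(1,\Delta)$, $u=\operatorname{logit}\theta$ and $z_y=\operatorname{logit}p_y$. Then
$$\dot u=f(q,\theta):=\big(q+\Delta(1-q)\big)\big(\Theta(q)-\theta\big),\qquad \dot z_y=\kappa w_y(x-m_y).$$
We have $\partial_\theta f\le-d$, $\;0\le\partial_qf\le B$ and $|\dot\theta|\le B$.

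**Lemma 5.1 (Response of skill to practice).** *Let $\theta,\hat\theta$ solve the skill equation with measurable inputs $q,\hat q\in[0,1]$.*

*(a) For all $T$,*
$$d\int_0^T(\hat\theta-\theta)_+\le(\hat u(0)-u(0))_++B\int_0^T(\hat q-q)_+ .$$
*In particular, from the same initial skill, more practice gives at least as much skill.*

*(b) Given $\bar q$, $\varepsilon>0$ and $\theta_0$, there is a constant $K$ with the following property. If $q\ge\bar q$ on $[t_1,t_2]$, then $\theta\ge\Theta(\bar q)-\varepsilon$ on $[t_1+K\log(2+t_1),\,t_2]$. Likewise, $q\le\bar q$ gives $\theta\le\Theta(\bar q)+\varepsilon$ there.*

*Proof.* (a) Where $\hat u>u$, we have $\frac d{dt}(\hat u-u)\le B(\hat q-q)_+-d(\hat\theta-\theta)$. Integrate the derivative of $(\hat u-u)_+$.

(b) We have $\frac d{dt}e^{u}\le1$ and $\frac d{dt}e^{-u}\le\Delta$. Hence $|u(t_1)|=O(\log(2+t_1))$, uniformly in the input. While $q\ge\bar q$ and $\theta\le\Theta(\bar q)-\varepsilon$, we have $\dot u\ge d\varepsilon$. So this level is reached within the stated time and cannot then be crossed downward. The other case is symmetric. ∎

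**Lemma 5.2 (Trapping).** *Let $\Theta(\bar w)<\bar\theta<1$. Suppose that in every report a scheme uses, the labels with $m_y>(1-\bar\theta)^2$ have total frequency at most $\bar w$. Take $\eta>0$ with $\Theta(\bar w+\eta)<\bar\theta$. If $\theta_0<\Theta(\bar w+\eta)$ and all $p_y(0)>1-\eta$, then $\theta(t)\le\Theta(\bar w+\eta)$ for all $t$. Hence the guaranteed skill is at most $\Theta(\bar w)$.*

*Proof.* While $\theta<\bar\theta$, every label with $m_y\le(1-\bar\theta)^2$ has nondecreasing $p_y$. Thus $q\le\bar w+\eta$, and $\theta$ cannot exceed $\Theta(\bar w+\eta)$. In particular it never reaches $\bar\theta$. For the last claim, let $\eta\downarrow0$. ∎

If (A) fails, every label that can be used has meaning below $\Lambda(0)$. As there are finitely many labels, Lemma 5.2 applies with $\bar w=0$, and the guaranteed skill is $\theta_d$.

**Lemma 5.3 (Converting one label).** *Under (2), suppose a label $y$ and the labels of a set $S\not\ni y$ have constant frequencies. Let $w_y>0$, and let $W\ge0$ be the total frequency of $S$. If the delegation levels on $S$ tend to zero exponentially and $m_y\ge\Lambda(W)$, then $p_y\to0$ exponentially.*

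*Proof.* First, $\int_0^\infty(\Theta(W)-\theta)_+<\infty$. This is trivial if $W=0$. Otherwise it follows from Lemma 5.1(a) with the constant solution $\hat\theta=\Theta(W)$.

Since $x-m_y\le2(\Theta(W)-\theta)_+$, the logit $z_y$ is bounded above. Therefore $\liminf q>W$. Lemma 5.1(b) now gives $\limsup x<\Lambda(W)\le m_y$, so $z_y\to-\infty$ at a linear rate. ∎

For the last lemma, take a fixed or periodic scheme. For $S\subseteq\mathcal Y$, let $\theta_S$ solve the skill equation from $\theta_0$ with input $\sum_{y\in S}w_y(t)$. Say that $S$ *beats* $y$ if there are $\gamma\in(0,1]$ and $t_0$ such that
$$(1-\theta_S(t))^2\le m_y-\gamma\qquad\text{whenever }t\ge t_0\text{ and }w_y(t)>0 .$$
Let $A_y(T)=\int_0^Tw_yp_y$ be the amount delegated on $y$, and let $A_S=\sum_{y\in S}A_y$.

**Lemma 5.4 (From regret to practice).** *For arbitrary delegation paths:*

*(a) $\int_0^T(\theta_S-\theta)_+\le(B/d)A_S(T)$.*

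*(b) If $S$ beats $y$, then $\gamma A_y(T)\le R_y(T)+2t_0+(2B/d)A_S(T)$.*

*(c) $\int_0^T\ell\le\log(1/\theta_0)+(1+2B/d)A_{\mathcal Y}(T)$.*

*Proof.* Part (a) follows from Lemma 5.1(a), because $\sum_Sw_y-q\le\sum_Sw_yp_y$.

For (b), when $t\ge t_0$ and $w_y(t)>0$ we have $m_y-x\ge\gamma-2(\theta_S-\theta)_+$. Before $t_0$ we have $m_y-x\ge\gamma-2$. Multiply by $w_yp_y$, integrate, and use (a).

For (c), note that $\ell\le(1-\theta_{\mathcal Y})^2+2(\theta_{\mathcal Y}-\theta)_++\sum_yw_yp_y$ and that $(1-\theta_{\mathcal Y})^2=\frac d{dt}\log\theta_{\mathcal Y}$. ∎

## 6 Omitted proofs from Section 3

### 6.1 Proof of Theorem 3.1: long-run skill under a fixed scheme

**The worst limit.** Applying Lemma 5.3 successively gives $p_1,\dots,p_j\to0$. Hence $\liminf\theta\ge\Theta(W_j)$, which settles the case $j=k$.

If $j<k$, choose $\bar\theta\in(\Theta(W_j),1)$ with $(1-\bar\theta)^2>m_{j+1}$. Lemma 5.2, with $\bar w=W_j$, gives an open set of initial states on which $x\ge(1-\bar\theta)^2$ forever. On this set $p_i\to1$ for all $i>j$. Thus $q\to W_j$ and $\theta\to\Theta(W_j)$.

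**The average loss converges.** Let $v(t)=\frac1t\int_0^tx$. Then
$$z_i(t)=z_i(0)+\kappa w_it\,(v-m_i),\qquad \dot v=(x-v)/t .$$
Suppose $v$ does not converge. Choose a nondegenerate closed interval $I\subset(\liminf v,\limsup v)$ that contains none of the numbers $m_i$ or $\Lambda(W_i)$. Let $W$ be the total frequency of labels whose meaning lies above $I$.

During any passage of $v$ through $I$ that starts at a late time $t_1$, we have $q=W+o(1)$. By Lemma 5.1(b), after a delay $O(\log t_1)$ the loss $x$ lies on the same side of $I$ as $\Lambda(W)$. During the delay, $v$ moves by $O(t_1^{-1}\log t_1)$. So at late times $v$ can cross $I$ in only one direction, a contradiction. Write $\lim v=(1-\sigma)^2$ with $\sigma\in[0,1]$.

**Skill converges.** Each $p_i$ with $m_i\ne(1-\sigma)^2$ tends to $0$ or $1$. Let $\tilde q$ be $q$ with these levels replaced by their limits, and put $\phi=\Theta(\tilde q)=\Theta(q)+o(1)$. The remaining labels have meaning $(1-\sigma)^2$. Hence $\phi$ is nondecreasing while $\theta\ge\sigma$ and nonincreasing while $\theta\le\sigma$.

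Suppose $\limsup\theta>\sigma+3\varepsilon$ for some $\varepsilon>0$. Since $v\to(1-\sigma)^2$, skill cannot remain above $\sigma+\varepsilon$. It therefore crosses $\sigma+3\varepsilon$ upward at arbitrarily late times. At a late crossing $\dot u\ge0$, so $\phi\ge\sigma+2\varepsilon$.

From then on, $\phi$ cannot decrease while $\theta\ge\sigma+\varepsilon$, and we would have $\dot u>0$ at a first return to $\theta=\sigma+\varepsilon$. So skill remains above $\sigma+\varepsilon$, a contradiction. Symmetrically, $\liminf\theta\ge\sigma$. ∎

### 6.2 Proof of Theorem 3.2: the best fixed scheme

Put $V(q)=q\Lambda(q)+H(1)-H(q)$. If $x\to x_\infty$, then $\ell\to\sum_iw_i\min(m_i,x_\infty)$. By Theorem 3.1, the worst case is $x_\infty=\Lambda(W_j)$.

**No scheme does better.** Let $M$ equal $m_i$ on $(W_{i-1},W_i]$. By (1) and the concavity of $H$, we have $\int_0^qM\le H(q)$ for all $q$. Also $M>\Lambda$ on $(0,W_j]$. Hence $H(q)>\int_0^q\Lambda$ on $(0,W_j]$. This gives $W_j\le q_F$, and it gives (F) when $j=k$.

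The labels with meaning at least $\Lambda(W_j)$ are exactly $1,\dots,j$. So the worst limiting loss is
$$W_j\Lambda(W_j)+H(1)-\sum_{i\le j}w_im_i\ \ge\ V(W_j).$$

**Construction.** Take $\hat q\in(0,1]$ such that $H(q)>\int_0^q\Lambda$ on $(0,\hat q]$. Divide the worst $\hat q$ tasks into $n$ consecutive cells of mass $\omega=\hat q/n$. Let $a_1\ge\dots\ge a_n$ be their mean losses, and set $b_i=\Lambda((i-1)\omega)$.

For large $n$ we have $\sum_{l\le i}b_l\le\sum_{l\le i}a_l$ for every $i$. If $i\omega\le q_0$, this holds because $a_l\ge\Lambda(0)\ge b_l$. Otherwise it holds because $\omega\sum_{l\le i}b_l\le\int_0^{i\omega}\Lambda+\omega$, while $H(q)-\int_0^q\Lambda$ has a positive minimum on $[q_0,\hat q]$.

Choose $c\in[0,1]$ so that the numbers $m_i=\max(b_i,c)$ have the same sum as the $a_i$. The partial sums of $m$ agree with those of $b$ up to some index and are linear afterwards. The partial sums of $a$ are concave. So the partial sums of $m$ are at most those of $a$, with equality at $n$.

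For nonincreasing vectors with this property, the Hardy–Littlewood–Pólya theorem [8] gives a doubly stochastic matrix $P$ with $m=Pa$. Give a task in cell $l$ the label $i$ with probability $P_{il}$. Label $i$ then has frequency $\omega$ and meaning $m_i\ge\Lambda((i-1)\omega)$. Any remaining tasks receive one more label, whose meaning is at most $a_n\le m_n$.

By Theorem 3.1, this scheme has $W_j\ge\hat q$. Its guaranteed skill is at least $\Theta(\hat q)$, and its worst limiting loss is at most $V(\hat q)$. Every $\hat q\in(0,q_F)$ is admissible, and under (F) so is $\hat q=1$. The continuity of $\Theta$ and $V$ completes the proof. ∎

### 6.3 Proof of Theorem 3.3: a calendar is as good as monitoring

**No adaptive scheme does better.** Suppose $H(\bar q)\le\bar q\Lambda(\bar q)$ with $\bar q>0$. Then $\bar q<1$, because $H(1)>0=\Lambda(1)$. Since $\mathcal Y$ is finite, there is $\gamma>0$ such that every meaning above $\Lambda(\bar q)$ is at least $\Lambda(\bar q)+\gamma$.

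By (1), in any report the total frequency $w$ of these labels satisfies $w(\Lambda(\bar q)+\gamma)\le H(w)$. The ratio $H(w)/w$ is continuous, nonincreasing, and at most $\Lambda(\bar q)$ at $\bar q$. Hence $w\le\bar w$ for some $\bar w<\bar q$ that does not depend on the report. Lemma 5.2 with $\bar\theta=\Theta(\bar q)$ bounds the guaranteed skill by $\Theta(\bar w)<\Theta(\bar q)<1$. This proves the upper bound $\Theta(q_P)$ and the necessity of (P).

We now construct periodic schemes.

**Step 1: a finite family of reports.** For $q\in(0,1]$ and $\alpha\in(0,1)$, consider the report that *flags* each of the worst $q$ tasks with probability $\alpha$ and gives all other tasks a second label. The flag has frequency $w=\alpha q$ and meaning $m=H(q)/q$. Both labels have positive meaning.

Call the open interval $(1-\sqrt m,\ \Theta(w))$ the *range* of the report. At a skill in this range, the learner outperforms the AI on flagged tasks, and doing them raises her skill. Three facts about ranges are needed.

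- The *seed report*, with $q=q_0$ and $\alpha=1/2$, has $m\ge\Lambda(0)$. Its range contains $(\theta_d,\Theta(q_0/2))$.
- Every level $\Theta(q)$ with $0<q<q_P$ lies in some range. Choose $q'>q$ with $H(q')/q'>\Lambda(q)$, and then $\alpha<1$ with $\alpha q'>q$.
- The *trivial report*, which flags every task, has range $(\theta_a,1)$, where $\theta_a=1-\sqrt{H(1)}<1$.

To approach the value $\Theta(q_P)$, fix any $\theta^*\in(\theta_d,\Theta(q_P))$. By compactness, finitely many reports, including the seed report, have ranges that cover $(\theta_d,\theta^*]$.

To obtain mastery under (P), first cover $(\theta_d,\theta_a]$ in the same way and add the trivial report. This finite family covers $(\theta_d,1)$. Then choose $\theta^*\in(\theta_d,1)$ with $(1-\theta^*)^2$ below every meaning in the family.

**Step 2: the calendar.** Choose $\lambda\in(0,1/2)$ so small that the ranges still cover $(\theta_d,\theta^*]$ when each right endpoint $\Theta(w)$ is replaced by $\Theta((1-\lambda)w)$. This is possible because the seed report still covers $(\theta_d,\Theta(q_0/4))$ and the rest of the interval is compact.

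Fix $\vartheta_0$ with $\theta_d<\vartheta_0<\min\{\theta^*,\Theta(\lambda q_0/2)\}$. By compactness there is $\beta>0$ such that each $\vartheta\in[\vartheta_0,\theta^*]$ has a report in the family whose flag satisfies
$$1-\sqrt m<\vartheta-2\beta,\qquad \Theta((1-\lambda)w)>\vartheta+2\beta .\tag{4}$$
In the mastery case, decrease $\beta$ so that $(1-\theta^*+2\beta)^2$ is below every meaning in the family. Set
$$h=\beta/B,\qquad c=\min\Big\{\beta,\ hd\beta\min_{\vartheta_0\le\theta\le\theta^*+\beta}\theta(1-\theta)\Big\}>0,\qquad \vartheta_{i+1}=\min(\vartheta_i+c,\ \theta^*).$$
Let $n_0$ be the first index with $\vartheta_{n_0}=\theta^*$, and take any $n\ge n_0$.

A period consists of phases $0,\dots,n-1$, each of length $h$. In phase $i$, each task is labelled as follows.

- With probability $\lambda$, use the seed report, with two labels *shared* by all phases.
- Otherwise, use a report satisfying (4) at $\vartheta_i$, with labels *private* to phase $i$.

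For any $\vartheta\in[\vartheta_0,\theta^*]$, a solution of the skill equation that starts a phase at level at least $\vartheta$ has two properties.

(i) It stays at least $\vartheta-\beta$ during the phase, since $|\dot\theta|\le B$.

(ii) If its input satisfies $\Theta(q)\ge\vartheta+2\beta$ during the phase, then it stays at least $\vartheta$ and ends at level at least $\vartheta+c$. Indeed, $\dot\theta\ge d\beta\,\theta(1-\theta)\ge c/h$ on $[\vartheta,\vartheta+\beta]$.

**Step 3: the first lap.** Let $S_0$ consist of the shared flag, and let $S_{i+1}$ be $S_i$ together with the private flag of phase $i$. We claim that $\theta_{S_i}\ge\vartheta_i$ at the start of phase $i$ in all late periods.

For $i=0$ this holds because $\theta_{S_0}\to\Theta(\lambda q_0/2)>\vartheta_0$. Suppose it holds for $i$. By (i) and (4), $S_i$ beats the private flag of phase $i$. Also $\theta_{S_{i+1}}\ge\theta_{S_i}$, so (ii) and (4) give the claim for $i+1$. It follows that in all late periods, $\theta_{S_n}\ge\theta^*$ throughout phases $n_0,\dots,n-1$ and at the end of the period.

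Now consider the actual learner. By Lemma 5.3 with $S=\emptyset$, we have $A_{S_0}(\infty)<\infty$. Lemma 5.4(b) and (3) then give $A_{S_i}(\infty)<\infty$ for each $i$ in turn. By Lemma 5.4(a), $(\theta_{S_n}-\theta)_+$ is integrable. So the guaranteed skill is at least $(1-n_0/n)\theta^*$. Letting $n\to\infty$ and then $\theta^*\uparrow\Theta(q_P)$ proves the formula for the supremum.

**Step 4: the second lap.** In the mastery case, start from $S=S_n$. In late periods $\theta_S\ge\theta^*$ at the start of phase $0$. By (i) and the choice of $\beta$, $S$ beats the remaining private label of that phase, if there is one. Add it to $S$.

The input during phase $0$ is now at least $1-\lambda$, and $\Theta(1-\lambda)>\theta^*+2\beta$ by (4). By (ii), $\theta_S\ge\theta^*$ throughout the phase, and hence at the start of phase $1$. Repeat this around the cycle. We obtain $\theta_S\ge\theta^*$ at all late times, so $S$ also beats the remaining shared label.

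Lemma 5.4(b) and (3) now give $A_{\mathcal Y}(\infty)<\infty$. By Lemma 5.4(c), the total loss is finite. By Lemma 5.4(a), the Lipschitz function $(\theta_{\mathcal Y}-\theta)_+$ is integrable and hence tends to zero. Since $\theta_{\mathcal Y}\to1$, we conclude that $\theta\to1$. ∎

### 6.4 Proof of Theorem 3.5: labels and recovery time

For a right-or-wrong AI, any frequencies and meanings with $\sum_iw_im_i=r$ come from a report. Give label $i$ to a wrong answer with probability $w_im_i/r$, and to a right answer with probability $w_i(1-m_i)/(1-r)$.

Put $W(v)=\sum_{m_i>v}w_i$. By Theorem 3.1, the scheme is trap-free exactly when $\Lambda(W(v))\le v$ on $[0,1]$. In that case $m_1=1$ and $0<m_k<1$. Write $a=-\Lambda'$. This function is smooth, and it lies between two positive multiples of $1-q$.

**Number of labels.** A trap-free scheme with $k$ labels exists exactly when some partition $0=W_0<\dots<W_k=1$ satisfies $\sum_iw_i\Lambda(W_{i-1})\le r$. For sufficiency, take $m_i=\max(\Lambda(W_{i-1}),c)$, with $c$ chosen to give mean $r$. By the mean value theorem for integrals, the condition reads
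$$\tfrac12\sum_ia(\zeta_i)w_i^2\le\delta$$
for certain points $\zeta_i\in[W_{i-1},W_i]$.

Since $\Lambda$ is strictly decreasing, this forces the mesh to zero as $\delta\to0$. Cauchy–Schwarz then gives
$$2\delta k\ge\Big(\sum_i\sqrt{a(\zeta_i)}\,w_i\Big)^2\to C .$$
Conversely, fix $\eta>0$ and take $k$ cells of equal mass under the density $\sqrt{a+\eta}$. The left side of the condition is then at most $(1+o(1))\big(\int_0^1\sqrt{a+\eta}\big)^2/(2k)$. Letting $\eta\downarrow0$ gives $k(\delta)\sim C/(2\delta)$.

**A formula for $\rho$.** We show that
$$\log\rho=\int_{m_k}^1\frac{dv}{v-\Lambda(W(v))}.\tag{5}$$
Write $t=\tau(\xi-1)$ and $v_\tau(\xi)=\big(\tau+\int_0^tx\big)/(\tau\xi)$. Then
$$z_i=\kappa w_i\tau\xi\,(v_\tau-m_i),\qquad \xi v_\tau'=x-v_\tau,\qquad v_\tau(1)=1 .$$
Recovery occurs when $v_\tau$ first reaches $m_k$. The functions $v_\tau$ are 1-Lipschitz. Let $v$ be any locally uniform subsequential limit as $\tau\to\infty$. The delay in Lemma 5.1(b) vanishes on the scale $\xi$, which gives three facts.

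- Where $v$ is not a meaning, $\xi v'=\Lambda(W(v))-v$.
- Where $v$ is near a meaning $m_i<1$, delegation vanishes on all labels of larger meaning. So $\xi v'\le\Lambda(W(m_i))-v$ almost everywhere there.
- Since $p_1\le1/2$ at all times, $\xi v'\le\Lambda(w_1/2)-v$ almost everywhere. So $v$ leaves $1$ at once.

Suppose $\Lambda(W(m_i))<m_i$ for every meaning $m_i<1$. Then $v$ crosses each meaning at nonzero speed and solves the first equation in between. It crosses $m_k$ at the value of $\xi$ given by (5), and the hitting times of $v_\tau$ converge to this value.

Otherwise, let $m_i$ be the largest meaning below $1$ with $\Lambda(W(m_i))=m_i$. Then $v$ approaches $m_i$ without reaching it, and both sides of (5) are infinite.

**Lower bound on $\rho(\delta)$.** Let $Y=\Lambda^{-1}$ and $g=W-Y\ge0$. Then $\int_0^1g=r-r_F=\delta$.

As $\delta\to0$, $\sup g\to0$ uniformly over schemes. Indeed, if $g(v)=\varepsilon$, then the monotonicity of $W$ gives $g\ge\varepsilon/2$ on $[\Lambda(Y(v)+\varepsilon/2),\,v]$. The length of this interval is bounded below in terms of $\varepsilon$ alone. Since $g=1-Y$ on $[0,m_k)$, we also get $m_k\to0$.

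Fix $\eta>0$. For small $\delta$ we have $v-\Lambda(W(v))\le(a(Y(v))+\eta)\,g(v)$. By (5) and Cauchy–Schwarz,
$$\delta\log\rho\ge\Big(\int_{m_k}^1\big(a(Y(v))+\eta\big)^{-1/2}dv\Big)^2 .$$
Let $\delta\to0$ and then $\eta\to0$. The substitution $v=\Lambda(q)$ shows that the right side tends to $C$.

**Upper bound on $\rho(\delta)$.** Let $\varphi=(C(a+\eta))^{-1/2}$, so that $\int_0^1\varphi a<1$. For small $\delta$, the function
$$W^\circ(v)=\min\{1,\ Y(v)+\delta\varphi(Y(v))\}$$
is continuous and nonincreasing, and its integral is less than $r$. Approximate it from above by a nonincreasing right-continuous step function on $[0,1)$, and mix this with the constant $1$ to make the integral exactly $r$. The result $W\ge W^\circ$ defines a trap-free scheme. By (5),
$$\delta\log\rho\le\int_{\{q:\ q+\delta\varphi(q)<1\}}\frac{\delta\,a(q)\,dq}{\Lambda(q)-\Lambda(q+\delta\varphi(q))}.$$
Because $a(q)$ is comparable to $1-q$, the integrand is bounded uniformly in $\delta$. It tends to $1/\varphi(q)$. So $\limsup\delta\log\rho(\delta)\le\sqrt C\int_0^1\sqrt{a+\eta}$, which tends to $C$ as $\eta\downarrow0$. ∎

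## 7 Omitted details from Section 4

**Proof of Theorem 4.1.** Since $\Pr[s<\theta_d]>0$, there are $q_1,\gamma_1>0$ with $Q\ge\Lambda(0)+\gamma_1$ on $(0,q_1)$.

Under (F), run the construction of Section 6.2 with $\hat q=1$, with $q_1$ in place of $q_0$, and with $b_i=\Lambda((i-1)\omega)+\omega$. The partial-sum inequalities still hold for large $n$. Now $m_i>\Lambda(W_{i-1})$, so $\{1,\dots,i-1\}$ beats $i$ for every $i$.

Under (P), run the mastery construction of Section 6.3 with $q_1$ in place of $q_0$. The empty set now beats the shared flag.

In both cases the labels are ordered so that each is beaten by the set of its predecessors. The constants $\gamma$ and $t_0$ depend only on the scheme and on $\theta_0$, because the curves $\theta_S$ do not involve the delegation path. Iterating Lemma 5.4(b) gives $A_{\mathcal Y}(T)=O(1+\max_yR_y(T)_+)$. Lemma 5.4(c) then gives the stated bound.

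Conversely, suppose the relevant condition fails. By Sections 6.1–6.3, every scheme in the class admits a solution of (2) along which $x$ is bounded away from zero. Its regret is bounded, by (3). Its total loss grows linearly, because
$$\ell\ge\sum_yw_y\min(m_y,x)\ge x\,H(1).\qquad∎$$

## 8 Usability of the warning schemes

Take $\theta_d=0$, $\Delta=1$, and an AI that is wrong on half of all tasks.

With no warnings, an open set of learners converges to skill $0$.

With full disclosure, delegation on the label "right" never decreases. Skill therefore stays bounded away from $1$, and delegation on that label tends to $1$. Delegation on the label "wrong" tends to $0$ by Lemma 5.3. Every learner converges to skill $1/2$ and task loss $1/8$.

Now use the following four labels, each of which has frequency $1/4$.

| Announced error probability $m_i$ | $1$ | $9/16$ | $1/4$ | $3/16$ |
|---|---|---|---|---|
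| Probability of the label when the AI is wrong | $16/32$ | $9/32$ | $4/32$ | $3/32$ |
| Probability of the label when the AI is right | $0$ | $7/32$ | $12/32$ | $13/32$ |
| Threshold $\Lambda(W_{i-1})$ | $1$ | $9/16$ | $1/4$ | $1/16$ |

Each announcement is calibrated and meets its threshold. By Theorem 3.1, every learner converges to skill $1$ and task loss $0$.

## 9 Conclusions, limitations, and future work

Once a learner can distinguish tasks, her long-run skill depends on the whole distribution of AI errors and on how they are disclosed. Calibrated warnings can remove the low-skill basin under exactly the conditions (F) and (P). Observing the learner does not improve the guarantee.

Our results concern the mean dynamics with a single skill. They assume that the designer knows the error distribution and the skill law, and that the learner keeps a separate habit for each label. Generalization across similar labels could weaken the cascade. The periodic construction may use many labels, and we have not optimized its period or its recovery time. The exact threshold for a prescribed period remains open.
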